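\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\brak{\langle}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title{A Cauchy--Schwarz Proof of the Zero-Mean Criterion\\ for Wide Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dunbar and Aaronson showed that a wide, critically tuned random network with a nonlinear activation $\sigma$ decorrelates its inputs exponentially fast in depth if $\sigma$ has Gaussian mean zero, and that otherwise the correlations tend to a positive limit. We give a short proof that uses neither Hermite polynomials nor an analysis of fixed points. The Cauchy--Schwarz inequality shows that the centered covariance map $R$ satisfies $R'(0)<1$ and $R(k)^2\leq R(k^2)$. The first inequality gives contraction near zero, and the second spreads it over the whole interval $(-1,1)$. We also give an elementary proof of a precise form of the $O(1/n)$ finite-width approximation, which the original theorem takes from perturbation theory.
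\end{abstract}

\section{Introduction}

How much of a neural network's behavior can be explained by inspecting its weights? The computational no-coincidence conjecture \citep{neyman} makes one version of this question precise. It predicts that a circuit with a certain extremely unlikely property always has a short certificate distinguishing it from most random circuits. To pose the conjecture for neural networks, one needs random networks whose values on different inputs are close to independent. \citet[Theorem~4.1]{da} identified such networks. At a natural initialization and large width, a nonlinear activation function $\sigma$ makes the outputs nearly independent at large depth precisely when
\begin{equation}
\E_{z\sim\calN(0,1)}[\sigma(z)]=0.
\end{equation}

Their proof studies the map $\calC$ that carries a covariance through one layer. It expands $\sigma$ in Hermite polynomials, obtains a power series for $\calC$ from Mehler's formula, deduces strict convexity, and classifies the fixed points according to the value of $\calC'(1)$. Affine activations get a separate argument. The power series appears in \citet{daniely}, and the other proofs we know of also start from it. For zero-mean activations the series leads quickly to exponential decay \citep{panigrahi,aak,jdb}. The closest earlier results are those of \citet{aak} and \citet{jh}, who cover nonzero means as well, again by classifying fixed points. That route gives more than the criterion asks for, since it also identifies the limit and the rate of approach to it.

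In this note we prove the criterion, Theorem~\ref{thm:main}, without the series and without the classification. The tools are the Cauchy--Schwarz inequality, Jensen's inequality, and one derivative of the Gaussian density. The argument covers all square-integrable nonlinear activations at once, including discontinuous and affine ones. Its central device, repeating Cauchy--Schwarz to turn an asymptotic bound into a global one, is borrowed from the theory of symmetric Markov semigroups, where it is usually phrased as log-convexity or Jensen's inequality \citep[see][]{rw}. The bound it produces here is a strict form of an inequality of \citet{gebelein}.

The theorem also says that a network of width $n$ is Gaussian up to $O(1/n)$ corrections. Dunbar and Aaronson take this from the formal expansion of \citet{roberts}, and a reader who does the same needs only Sections~\ref{sec:setup} and~\ref{sec:cov}. So that nothing rests on that citation, Section~\ref{sec:gauss} gives the approximation a precise meaning and Appendix~\ref{app:gauss} proves it. A true $O(1/n)$ error bound requires a fourth-moment condition on $\sigma$, which we use for that purpose only.

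\section{Problem Setup}\label{sec:setup}

We write $\brak{f}_M$ for the average of $f$ under $\calN(0,M)$, omitting $M$ when it is the identity. The activation $\sigma:\bbR\to\bbR$ is measurable with $0<\brak{\sigma^2}<\infty$. It is \emph{nonlinear} if it does not agree almost everywhere with any function $z\mapsto cz$.

Let $\calD$ be a finite set of inputs $x_\alpha\in\bbR^{n_0}$. The preactivation of neuron $i\in\{1,\dots,n\}$ on input $\alpha$ is defined layer by layer:
\begin{equation}
z^{(1)}_{i;\alpha}=\sum_{j=1}^{n_0}W^{(1)}_{ij}x_{j;\alpha},
\qquad
z^{(\ell+1)}_{i;\alpha}=\sum_{j=1}^{n}W^{(\ell+1)}_{ij}\sigma\big(z^{(\ell)}_{j;\alpha}\big).
\end{equation}
We use the \emph{critical tuning} of \citet{da} throughout. There are no biases, each input has $\norm{x_\alpha}^2=n_0$, and the weights are independent centered Gaussians, of variance $1/n_0$ in the first layer and $1/(n\brak{\sigma^2})$ afterwards. Rescaling $\sigma$ then leaves the law of the network unchanged, so we normalize and set
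\begin{equation}
\brak{\sigma^2}=1,\qquad \mu=\brak{\sigma}.
\end{equation}
The covariance matrices that appear in the theorem are
\begin{equation}\label{eq:K}
K^{(1)}_{\alpha\beta}=\frac{x_\alpha\cdot x_\beta}{n_0},
\qquad
K^{(\ell+1)}=\Phi(K^{(\ell)}),
\qquad
\Phi(M)_{\alpha\beta}=\brak{\sigma(z_\alpha)\sigma(z_\beta)}_M .
\end{equation}
By induction $K^{(\ell)}_{\alpha\alpha}=1$, and hence every entry lies in $[-1,1]$. We assume that no input is a multiple of another, that is, $|K^{(1)}_{\alpha\beta}|<1$ for $\alpha\neq\beta$. The inputs affect the law of the network only through $K^{(1)}$, which is held fixed as $n$ grows.

We will need to differentiate Gaussian averages. If $\brak{|f|}_{vI}<\infty$, then $M\mapsto\brak{f}_M$ is smooth, and may be differentiated under the integral, wherever all eigenvalues of $M$ lie in $(0,v)$. Indeed, on a compact set of such matrices, each $M$-derivative of the density is at most a constant times $e^{-\norm{z}^2/2v}$ in absolute value. For $f=\sigma(z_1)\sigma(z_2)$ any $v<2$ will do, because
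\begin{equation}\label{eq:dominate}
\Big(\int|\sigma(z)|\,e^{-z^2/2v}\,dz\Big)^2\leq\int\sigma(z)^2e^{-z^2/2}\,dz\int e^{-(1/v-1/2)z^2}\,dz<\infty .
\end{equation}

\section{Near Gaussianity}\label{sec:gauss}

Take the first $d$ neurons of layer $\ell$ as the output, and let $\gamma_M$ be the joint density of $d$ independent $\calN(0,M)$ vectors. For invertible covariances, \citet[Chapter~4]{roberts} expand the law of the output formally in powers of $1/n$, with leading term
\begin{equation}\label{eq:density}
P(z\mid\calD)\propto\exp\bigg(-\frac12\sum_{\alpha,\beta\in\calD}\big(K^{(\ell)}\big)^{-1}_{\alpha\beta}\sum_{i=1}^{d}z_{i;\alpha}z_{i;\beta}+O\Big(\frac1n\Big)\bigg).
\end{equation}
The formula is usually written with $d=n$, and $O(1/n)$ then describes the coefficients of the omitted terms. It is used to compute averages that involve boundedly many neurons. The following statement turns it into an error bound.

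\begin{theorem}\label{thm:gauss}
Suppose that $\brak{\sigma^4}_v<\infty$ for some variance $v>1$, and fix a layer $\ell$ at which $K^{(\ell)}$ is invertible.
\begin{enumerate}
\item[(i)] The law of the output is within total variation distance $O(d/n)$ of $\gamma_{K^{(\ell)}}$, uniformly in $1\leq d\leq n$.
\item[(ii)] For fixed $d$, after conditioning on an event of probability $1-O(1/n)$, the output has a density that satisfies \eqref{eq:density} uniformly on bounded sets of $z$.
\end{enumerate}
\end{theorem}

\noindent
The moment condition holds whenever $|\sigma(z)|\leq Ce^{C|z|}$. Restrictions of this kind are unavoidable. Appendix~\ref{app:sharp} shows that the distance in (i) need not be small when $d=n$, and that the rate $1/n$ fails when $\brak{\sigma^4}=\infty$. The conditioning in (ii) is there because a ReLU layer can vanish with positive probability.

For fixed $d$, and activations with polynomial growth and some differentiability, the rate in (i) is due to \citet{favaro} in one dimension and to \citet{cp} in general. \citet{no} compute the next term. The last two papers rely on the higher-moment estimates of \citet{hanin}. Our proof in Appendix~\ref{app:gauss} shares with all of these works the idea of conditioning on the previous layer, but the only concentration estimate it uses is the variance of a sample mean.

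\section{Decaying Covariances}\label{sec:cov}

It remains to see what happens to $K^{(\ell)}$ as the depth grows.

\begin{theorem}[{\citealp[Theorem~4.1]{da}}]\label{thm:main}
Consider a network as in Section~\ref{sec:setup} with a nonlinear, square-integrable activation $\sigma$. Then $K^{(\ell)}_{\alpha\alpha}=1$ at every layer, and the following hold for all $\alpha\neq\beta$.
\begin{enumerate}
\item[(a)] If $\mu=0$, then $|K^{(\ell)}_{\alpha\beta}|\leq\lambda^{\ell-1}$ for some $\lambda<1$ that does not depend on $\ell$.
\item[(b)] If $\mu\neq0$, then $\lim_{\ell\to\infty}K^{(\ell)}_{\alpha\beta}$ exists and is at least $\mu^2>0$.
\end{enumerate}
Thus the covariances in the approximation \eqref{eq:density} decay exponentially if and only if $\mu=0$.
\end{theorem}

\begin{corollary}
Suppose also that $\mu=0$ and that $\brak{\sigma^4}_v<\infty$ for some $v>1$. For fixed $d$, and $n$ sufficiently large in terms of $\ell$, the output is within total variation distance $\exp(-\Omega(\ell))$ of a standard Gaussian.
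\end{corollary}
\begin{proof}
We have $\norm{K^{(\ell)}-I}=O(\lambda^\ell)$, so $K^{(\ell)}$ is invertible for large $\ell$. The first $M$-derivatives of $\gamma_M$ are bounded in $L^1$ near $I$, so the distance from $\gamma_{K^{(\ell)}}$ to $\gamma_I$ is $O(\lambda^\ell)$. Choose $n$ so large that the distance in Theorem~\ref{thm:gauss}(i) is below $\lambda^\ell$.
\end{proof}

\noindent
To prove the theorem, let $X,Y$ be jointly Gaussian with mean zero, variance one and correlation $k\in[-1,1]$, and put
\begin{equation}
\calC(k)=\E[\sigma(X)\sigma(Y)],
\qquad
R(k)=\operatorname{Cov}\big(\sigma(X),\sigma(Y)\big)=\calC(k)-\mu^2 .
\end{equation}
By \eqref{eq:K}, each entry of $K^{(\ell+1)}$ is obtained by applying $\calC$ to the same entry of $K^{(\ell)}$. Note that $R(0)=0$ and $R(1)=1-\mu^2\leq1$.

\subsection{Squaring the Correlation}

Two independent noisy copies of a Gaussian, each with correlation $k$ to the original, have correlation $k^2$ with each other. This lets us compare $R(k)$ with $R(k^2)$.

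\begin{lemma}\label{lem:square}
We have $R(k)^2\leq R(k^2)$ for all $k\in[-1,1]$, and $R$ is nondecreasing on $[0,1]$.
\end{lemma}
\begin{proof}
Let $X,g,g'$ be independent standard Gaussians. For $a\in[-1,1]$ define
\[
u_a(x)=\E_g\big[\sigma\big(ax+\sqrt{1-a^2}\,g\big)\big]-\mu ,
\]
which is square integrable by Jensen's inequality. The standard Gaussians $aX+\sqrt{1-a^2}\,g$ and $bX+\sqrt{1-b^2}\,g'$ have correlation $ab$ and are independent given $X$, so $R(ab)=\brak{u_au_b}$. By Cauchy--Schwarz,
\[
R(k)^2=\brak{u_ku_1}^2\leq\brak{u_k^2}\brak{u_1^2}=R(k^2)R(1)\leq R(k^2).
\]
Adding noise in two stages gives $u_{ab}(x)=\E_g[u_a(bx+\sqrt{1-b^2}\,g)]$. So Jensen's inequality yields $R(a^2b^2)=\brak{u_{ab}^2}\leq\brak{u_a^2}=R(a^2)$, which is the monotonicity.
\end{proof}

\subsection{Contraction}

Repeated squaring moves any $k\in(-1,1)$ close to zero, where a single derivative controls $R$. This is the only place where nonlinearity is used.

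\begin{lemma}\label{lem:contract}
If $\sigma$ is nonlinear, then for each $r\in[0,1)$ there is a $\lambda\in(0,1)$ such that $|R(k)|\leq\lambda|k|$ whenever $|k|\leq r$.
\end{lemma}
\begin{proof}
At $k=0$, the $k$-derivative of the density of $(X,Y)$ at the point $(x,y)$ equals $xy$ times that density. Differentiating under the integral, as \eqref{eq:dominate} allows, gives
\[
R'(0)=\brak{z\,\sigma(z)}^2<\brak{z^2}\brak{\sigma^2}=1,
\]
where Cauchy--Schwarz is strict because $\sigma$ is not a multiple of $z$. Since $R(0)=0$, there are $\theta,\eps\in(0,1)$ with $R(t)\leq\theta t$ on $[0,\eps]$. Let $N\geq2$ be a power of two with $r^N\leq\eps$. For $|k|\leq r$, repeated use of Lemma~\ref{lem:square} gives
\[
|R(k)|^N\leq R(k^2)^{N/2}\leq\dots\leq R(k^N)\leq\theta|k|^N .
\]
Take $\lambda=\theta^{1/N}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The diagonal entries were computed after \eqref{eq:K}. Fix $\alpha\neq\beta$ and write $k_\ell=K^{(\ell)}_{\alpha\beta}$, so that $|k_1|<1$ and $k_{\ell+1}=\mu^2+R(k_\ell)$.

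(a) Take $\lambda$ from Lemma~\ref{lem:contract}, with $r$ the largest absolute value of an off-diagonal entry of $K^{(1)}$. Since $k_{\ell+1}=R(k_\ell)$, induction gives $|k_\ell|\leq r\lambda^{\ell-1}$.

(b) While $k_\ell\in(-1,0)$, Lemma~\ref{lem:contract} gives $k_{\ell+1}\geq k_\ell+\mu^2$, so the sequence reaches $[0,1]$ after finitely many layers. By Lemma~\ref{lem:square}, $\calC$ is a nondecreasing map from $[0,1]$ into $[\mu^2,1]$. An orbit of a nondecreasing map is monotone, since applying the map preserves the order of two consecutive terms. Hence $k_\ell$ converges to a point of $[\mu^2,1]$.
\end{proof}

\section{Conclusion}

The zero-mean criterion reflects two effects of a nonlinear layer. The layer shrinks the correlation it receives, and it adds the constant $\mu^2$. When $\mu=0$ only the shrinking is left, and otherwise the constant keeps the correlation away from zero. Seeing this requires no knowledge of the fixed points of $\calC$ or of its slope near $1$.

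As in \citet{da}, the dataset here is fixed, and the width is chosen after the depth. Their no-coincidence conjecture for neural networks concerns exponentially many inputs at once, and neither their proof nor ours gives estimates in that regime.

\appendix

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Define the random Gram matrices
\begin{equation}
G^{(1)}=K^{(1)},
\qquad
G^{(\ell+1)}_{\alpha\beta}=\frac1n\sum_{j=1}^n\sigma\big(z^{(\ell)}_{j;\alpha}\big)\sigma\big(z^{(\ell)}_{j;\beta}\big).
\end{equation}
The weights of layer $\ell$ are Gaussian and independent of the earlier layers. So, given $G^{(\ell)}$, the $n$ vectors $(z^{(\ell)}_{i;\alpha})_{\alpha\in\calD}$ are independent with law $\calN(0,G^{(\ell)})$. We will show that replacing $G^{(\ell)}$ by $K^{(\ell)}$ changes suitable averages by only $O(1/n)$.

Matrix norms below are Frobenius norms. Call a measurable function $F$ on the positive semidefinite matrices \emph{$A$-tame at $K$} if there is a linear functional $L$ of norm at most $A$ such that, for all $M$,
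\begin{equation}\label{eq:tame}
|F(M)|\leq A,
\qquad
|F(M)-F(K)-L(M-K)|\leq A\norm{M-K}^2 .
\end{equation}
Suppose that $|F|\leq B$, and that within distance $\delta$ of $K$ it agrees with a smooth function whose first two derivatives are bounded by $B$. Then $F$ is $O_\delta(B)$-tame at $K$. This follows from Taylor's theorem inside that ball, and from $1\leq\norm{M-K}/\delta$ outside it.

\begin{lemma}\label{lem:tame}
Suppose that $\brak{\sigma^4}_v<\infty$ for some $v>1$. For every $\ell$ there is a constant $c_\ell$ such that, for all $n$, all $A$, and all $F$ that are $A$-tame at $K^{(\ell)}$,
\[
\big|\E F(G^{(\ell)})-F(K^{(\ell)})\big|\leq c_\ell A/n .
\]
\end{lemma}
\begin{proof}
If $\sigma$ is almost everywhere constant, then $G^{(\ell)}=K^{(\ell)}$ almost surely and we are done. Otherwise the off-diagonal entries of every $K^{(\ell)}$ lie in $(-1,1)$, because $\calC(k)=\pm1$ with $|k|<1$ would force $\sigma(x)=\pm\sigma(y)$ for almost every $(x,y)\in\bbR^2$. We induct on $\ell$.

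\medskip\noindent
\textit{Base case:} $G^{(1)}=K^{(1)}$.

\medskip\noindent
\textit{Inductive step:} Write $G,K$ for the matrices of layer $\ell$, and $G',K'$ for those of layer $\ell+1$. Each entry of $\Phi(M)$ depends on just a $1\times1$ or $2\times2$ principal block of $M$. At $M=K$ these blocks have eigenvalues $1\in(0,v)$ and $1\pm K_{\alpha\beta}\in(0,2)$ respectively. By the end of Section~\ref{sec:setup}, $\Phi$ is therefore smooth on a small closed ball $U$ around $K$, even if $K$ is singular. Shrink $U$ so that its matrices have diagonal entries in $[1/2,v]$, which keeps $\brak{\sigma^4}_{M_{\alpha\alpha}}$ bounded on $U$. Let $\Psi=\Phi-K'$ on $U$ and $\Psi=0$ elsewhere.

Given $G\in U$, the matrix $G'$ is an average of $n$ independent matrices with mean $\Phi(G)$ and bounded variance. Hence there is a constant $b$ such that, whenever $G\in U$,
\[
\E[G'-K'\mid G]=\Psi(G),
\qquad
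\E\big[\norm{G'-K'}^2\mid G\big]\leq\norm{\Psi(G)}^2+b/n .
\]
Let $F$ be $A$-tame at $K'$. Using the first bound of \eqref{eq:tame} when $G\notin U$ and the second when $G\in U$, we get
\[
|\E F(G')-F(K')|\leq A\Big(2\Pr[G\notin U]+\norm{\E\Psi(G)}+\E\norm{\Psi(G)}^2+b/n\Big).
\]
The function $1-\one_U$, the entries of $\Psi$, and $\norm{\Psi}^2$ are all bounded, smooth near $K$, and zero at $K$. By the inductive hypothesis their averages are $O(1/n)$, with constants that do not involve $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Write $G=G^{(\ell)}$ and $K=K^{(\ell)}$, and let $V$ be a closed ball of positive definite matrices around $K$.

(i) For a Borel set $S$, let $F(M)$ be the probability that a tuple of $d$ independent $\calN(0,M)$ vectors lies in $S$. The output lies in $S$ with probability $\E F(G)$. For partial derivatives $\partial,\partial'$ with respect to $M\in V$,
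\[
\partial\gamma_M=\gamma_M\,\partial\log\gamma_M,
\qquad
\partial\partial'\gamma_M=\gamma_M\big(\partial\log\gamma_M\;\partial'\log\gamma_M+\partial\partial'\log\gamma_M\big).
\]
Under $\gamma_M$, each of these derivatives of $\log\gamma_M$ is a sum of $d$ independent quadratic polynomials in Gaussians, with coefficients bounded on $V$. For first derivatives the summands have mean zero, as one sees by differentiating $\int\gamma_M=1$ with $d=1$. Both displayed expressions therefore have $L^1$ norm $O(d)$. So $F$ is $O(d)$-tame at $K$, uniformly in $S$, and Lemma~\ref{lem:tame} gives the claim.

(ii) Lemma~\ref{lem:tame} applied to $\one_V$ gives $\Pr[G\in V]=1-O(1/n)$. Conditioned on this event, the output has density $\E[\one_V(G)\gamma_G(z)]/\Pr[G\in V]$. The functions $M\mapsto\one_V(M)\gamma_M(z)/\gamma_K(z)$ equal $1$ at $K$ and are $O(1)$-tame there, uniformly for bounded $z$. By the lemma the density is $\gamma_K(z)(1+O(1/n))$, which is \eqref{eq:density}.
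\end{proof}

\section{The Restrictions in Theorem~\ref{thm:gauss}}\label{app:sharp}

This appendix is not used in the proofs. It shows that \eqref{eq:density} cannot be a uniform error bound for all $n$ neurons, or for all square-integrable activations. Take one input and $\ell=2$. Then $G=G^{(2)}=1+\frac1n\sum_j\xi_j$, where the $\xi_j=\sigma(z^{(1)}_j)^2-1$ are independent copies of a centered variable $\xi$.

\medskip\noindent
\textit{The whole layer.} Let $d=n$ and suppose that $0<\E\xi^2<\infty$, as holds for normalized tanh. The variable $\norm{z^{(2)}}^2$ is distributed as $G$ times an independent $\chi^2_n$ variable. By the central limit theorem, $(\norm{z^{(2)}}^2-n)/\sqrt n$ converges in law to $\calN(0,2+\E\xi^2)$. For a standard Gaussian vector the limit is $\calN(0,2)$, so the total variation distance does not tend to zero.

\medskip\noindent
\textit{The fourth moment.} Let $d=1$ and suppose that $\brak{\sigma^4}=\infty$, as holds for the square-integrable, zero-mean activation proportional to $\operatorname{sign}(z)|z|^{-1/3}$. Put $\eta_n=\E[e^{-\xi/2n}-1+\xi/2n]$. The integrand is nonnegative, so Fatou's lemma gives $\liminf n^2\eta_n\geq\E\xi^2/8=\infty$. Moreover,
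\[
\E\cos z^{(2)}_1-\brak{\cos z}=\E e^{-G/2}-e^{-1/2}=e^{-1/2}\big((1+\eta_n)^n-1\big)\geq e^{-1/2}\,n\eta_n .
\]
Hence the total variation distance from $\calN(0,1)$ is not $O(1/n)$.

\end{document}
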